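\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\half}{\tfrac12}
\newcommand{\Cc}{C_{\mathrm{c}}}

\begin{document}

\title{The worst-case loss of dirty paper coding\\ in general noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Gaussian noise, interference that is known to the transmitter costs no capacity. We determine how much it can cost when only the power of the noise is specified. For the real scalar memoryless channel with an average power constraint, and with noise independent of the input and the interference, the supremum of the capacity loss over all noise and interference distributions is exactly $\half\log(1+1/\mathrm{SNR})$. In particular, the known half-bit bound cannot be improved. With causal knowledge of the interference, the supremum is larger by exactly $\half\log(\pi e/6)$.

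We then allow vector noise of any dimension, and find in closed form the best dimension-free lower bound on the dirty paper capacity in terms of the SNR and the interference-free capacity. It equals the bound $\half\log(1+\mathrm{SNR})$ of Bergel, Yellin and Shamai until the interference-free capacity exceeds that value by $1/(2+2\,\mathrm{SNR})$ nats per dimension, and is strictly larger afterwards. If the noise may depend on the input, with zero conditional mean and the same power limit, their bound is optimal already for scalar channels, however large the interference-free capacity is.
\end{abstract}

\section{Introduction}
Precoding against known interference is a basic tool in multi-antenna downlinks \cite{WSS} and in cooperative cellular networks. In such networks, the disturbance that the transmitter does not know often consists of the signals of other users. It can be far from Gaussian, and its power may be all that the designer knows about it. One therefore needs guarantees that hold for every noise distribution.

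Costa \cite{Costa} showed that in the Gaussian channel, dirty paper coding (DPC) attains the interference-free capacity $\half\log(1+\mathrm{SNR})$. Bergel, Yellin and Shamai \cite{BYS} proved that this rate remains achievable for arbitrary noise and interference distributions, even when the noise depends on the input without being correlated with it. However, non-Gaussian noise has a larger interference-free capacity than Gaussian noise of the same power. Two questions remain: how large can the loss with respect to this capacity be, and how much of the surplus over $\half\log(1+\mathrm{SNR})$ is guaranteed to survive the interference?

We answer both questions for real channels with an average power constraint. For scalar channels with independent noise, the worst-case loss is exactly $\half\log(1+1/\mathrm{SNR})$. Moreover, for each interference distribution of finite variance, the best coding scheme has the same worst-case loss as the simple scheme that subtracts the whole interference. For independent vector noise, we find the smallest DPC capacity that is compatible with a given SNR and a given interference-free capacity. The formula is a lower bound in every dimension $n$, and is attained to within $2/\sqrt n$ nats per dimension. For input-dependent noise with zero conditional mean, none of the surplus is guaranteed, even in the scalar channel. The achievable rates in these results come from known schemes and time sharing. Our contribution is the matching converses.

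Section~\ref{sec:model} gives the model and reviews earlier work. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conc} concludes.

\section{System model \& Previous works}\label{sec:model}
We consider memoryless uses of the channel
\begin{equation}\label{e:model}
Y=X+Z+N,
\end{equation}
where all terms take values in $\R^n$. The case $n=1$ is the channel of \cite{BYS} with a constant gain. A larger $n$ describes parallel channels, or noise with memory within blocks of length $n$. The input satisfies $E|X|^2\le nP$. The interference $Z$ has a finite second moment and is known non-causally to the transmitter only. The noise $N$ has a density with finite differential entropy and satisfies $E|N|^2\le n\sigma^2$. Except in Theorem~\ref{t:dep} and Lemma~\ref{l:upper}, $N$ is independent of $(X,Z)$.

We call $\rho=P/\sigma^2\in(0,\infty)$ the SNR. Rates are in nats per real dimension, and $x^+=\max\{x,0\}$. The DPC capacity is given by the Gel'fand--Pinsker formula \cite{GP}, and we compare it with the interference-free capacity:
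\begin{equation}\label{e:GP}
C=\frac1n\sup\big[I(U;Y)-I(U;Z)\big],\qquad C_0=\frac1n\sup I(X;X+N).
\end{equation}
Both suprema are subject to the power constraint. The first is over conditional distributions of $(U,X)$ given $Z$ with $I(U;Z)<\infty$, where $U-(X,Z)-Y$ is a Markov chain. The \emph{loss} is $C_0-C$.

Throughout, $T=X+Z$ denotes the noiseless output. We write $C_1$ for the first supremum in \eqref{e:GP} restricted to $U=T$, and call this choice \emph{pre-subtraction}. For $n=1$ we also consider causal knowledge of $Z$. The capacity is then $\Cc=\sup I(U;Y)$, where $U$ is independent of $Z$, $X$ is a function of $(U,Z)$, and $E[X^2]\le P$ \cite{Shannon,ESZ}.

\subsection{Previous works}
For Gaussian noise, $C=C_0$ for every interference distribution \cite{Costa,CL,ESZ}. Cohen and Lapidoth \cite{CLgen} showed that this equality can fail for other noises.

We will use three known bounds. Take $X$ white Gaussian with power $P$, independent of $Z$, and $U=X+\alpha Z$. As in \cite{BYS},
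\[
I(U;Y)-I(U;Z)=h(X)-h(U|Y)\ge h(X)-h\big((1-\alpha)X-\alpha N\big).
\]
Let $D_N=\half\ln(2\pi e\sigma^2)-h(N)/n\ge0$. The choices $\alpha=\rho/(1+\rho)$ and $\alpha=1$ give the first two bounds below. The third follows from the maximum entropy property of the Gaussian distribution \cite{Ihara}:
\begin{align}
C&\ge\half\ln(1+\rho),\label{e:BYS}\\
C\ge C_1&\ge D_N+\half\ln\rho,\label{e:pre}\\
C_0&\le D_N+\half\ln(1+\rho).\label{e:Ihara}
\end{align}
By \eqref{e:pre} and \eqref{e:Ihara}, the loss is at most $\half\ln(1+1/\rho)$. For $\rho\ge1$ this gives Zamir's half-bit bound \cite{Zamir}.

In the other direction, Cohen and Zamir \cite{CZ} used noise that is uniform on a difference set to construct channels with an arbitrarily large $C_0$ and with $C$ at most two bits. The reason is that distinct translates of such noise barely overlap, and our constructions rest on the same idea. An estimate with a slack of two bits cannot decide whether the half-bit bound is tight. To our knowledge, neither the exact worst-case loss nor the best lower bound on $C$ in terms of $\rho$ and $C_0$ has been determined before.

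\section{Main results}\label{sec:results}
\begin{theorem}[Worst-case loss]\label{t:loss}
Let $n=1$. For every $\rho>0$, the suprema over all noise and interference distributions of Section~\ref{sec:model} are
\begin{align}
\sup\,(C_0-C)&=\half\ln\big(1+1/\rho\big),\label{e:loss}\\
\sup\,(C_0-\Cc)&=\half\ln\big(1+1/\rho\big)+\half\ln\frac{\pi e}{6}.\label{e:lossc}
\end{align}
\end{theorem}
\begin{IEEEproof}See Section~\ref{s:loss}.\end{IEEEproof}

At $0$ dB the worst-case loss is thus exactly half a bit, and it is about $0.755$ bit with causal knowledge. Equation \eqref{e:loss} follows from a more detailed result, in which the interference is given and only the noise is unfavorable. Let $R_Z(P)=\inf\{I(Z;\hat Z):E(Z-\hat Z)^2\le P\}$ be the rate-distortion function of the interference.

\begin{theorem}[Given interference]\label{t:given}
Let $n=1$, fix $P$ and the distribution of $Z$, and let $L(\sigma^2)=\sup_N(C_0-C)$, where $E[N^2]\le\sigma^2$. Then
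\begin{equation}\label{e:minimax}
L(\sigma^2)=\sup_N\,(C_0-C_1),
\end{equation}
and
\begin{equation}\label{e:RD}
R_Z(P)\le\lim_{\sigma\to\infty}L(\sigma^2)\le R_Z(P)+\half\ln3 .
\end{equation}
If $Z$ is Gaussian with variance $Q>0$, then
\begin{equation}\label{e:gauss}
\half\ln\frac{1+\sigma^2/P}{1+\sigma^2/Q}\le L(\sigma^2)\le\half\ln\frac{1+\sigma^2/P}{1+\sigma^2/(Q+2P)} .
\end{equation}
\end{theorem}
\begin{IEEEproof}See Section~\ref{s:given}.\end{IEEEproof}

The optimal auxiliary variable in \eqref{e:GP} is unknown for most noises, but \eqref{e:minimax} shows that $U=X+Z$ minimizes the worst-case loss. By \eqref{e:RD}, if the noise power is unrestricted, the worst-case loss is within $0.8$ bit of the rate needed to describe the interference with distortion $P$. The two sides of \eqref{e:gauss} differ by at most $P/Q$ nats.

The noises used to prove these theorems have $C_0\to\infty$. We next fix $C_0$ as well. For $D\ge0$, let
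\[
\Phi_n(\rho,D)=\inf\big\{C:\ C_0\ge\half\ln(1+\rho)+D\big\},
\]
where the infimum is over all noise and interference distributions in dimension $n$. Thus $D$ is the surplus over the Gaussian capacity, and $\Phi_n$ is the best lower bound on $C$ that this surplus implies. Put
\[
\tau=\begin{cases}1/(2D),&D\le1/2,\\ e^{1-2D},&D\ge1/2,\end{cases}
\]
with $\tau=\infty$ for $D=0$, and define the continuous function
\begin{equation}\label{e:F}
F(\rho,D)=\begin{cases}
\half\ln(1+\rho),&\rho\le\tau-1,\\[2pt]
D+\half\big(\ln\tau+\rho/\tau-1\big),&\tau-1\le\rho\le\tau,\\[2pt]
D+\half\ln\rho,&\rho\ge\tau .
\end{cases}
\end{equation}

\begin{theorem}[Optimal dimension-free lower bound]\label{t:curve}
For all $n\ge1$, $\rho>0$ and $D\ge0$,
\begin{equation}\label{e:curve}
F(\rho,D)\le\Phi_n(\rho,D)\le F(\rho,D)+2/\sqrt n .
\end{equation}
In particular, $\inf_n\Phi_n=F$. For scalar channels we also have
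\begin{equation}\label{e:scalar}
\Phi_1(\rho,D)\le\half\ln(1+\rho)+\tfrac32\big(\rho e^{2D}\big)^{1/3}.
\end{equation}
The upper bounds hold even if the interference is restricted to be white Gaussian, with arbitrary power.
\end{theorem}
\begin{IEEEproof}See Section~\ref{s:curve}.\end{IEEEproof}

The three lines of \eqref{e:F} correspond to Costa's precoder, to time sharing between that precoder (or silence) and pre-subtraction, and to pre-subtraction alone. For example, take $0$ dB and let the dimension be unrestricted. The guaranteed rate stays at $0.5$ bit while $C_0$ grows from $0.5$ to about $0.86$ bit. From about $1.22$ bits onwards, it is $C_0$ minus half a bit.

\begin{corollary}\label{c:cor}
(a) $\inf_n\Phi_n(\rho,D)=\half\ln(1+\rho)$ if and only if $D\le1/(2+2\rho)$.

(b) Along a sequence of pairs $(\rho,D)$, $\Phi_1(\rho,D)\to0$ if and only if $\rho e^{2D}\to0$. In particular, there are scalar channels, with $\rho\to0$, for which $C_0\to\infty$ and $C\to0$.
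\end{corollary}
\begin{IEEEproof}
The condition in (a) is equivalent to $\rho\le\tau-1$. As a function of $\rho$, the difference $F-\half\ln(1+\rho)$ is zero up to $(\tau-1)^+$ and has a positive derivative afterwards. In (b), sufficiency follows from \eqref{e:scalar}. For necessity, \eqref{e:Ihara} gives $D_N\ge D$. Time sharing between silence and \eqref{e:pre} at SNR $e^{1-2D}$ then gives $\Phi_1\ge\half\min\{1,\rho e^{2D-1}\}$.
\end{IEEEproof}

It is noted in \cite{BYS} that the example of \cite{CZ} has discrete inputs, and so excludes Gaussian signaling. Part (b) shows that allowing Gaussian signaling does not prevent the collapse.

The model of \cite{BYS} also allows the noise to depend on the input. In that model the bound \eqref{e:BYS} cannot be improved by any lower bound on $C_0$.

\begin{theorem}[Input-dependent noise]\label{t:dep}
Let $n=1$. Consider all channels in which the noise, given $X=x$ and $Z$, has a bounded density $f(v|x)$ with zero mean and variance at most $\sigma^2$ for every $x$. Over this class, for every $\rho>0$ and $c<\infty$,
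\[
\inf\{C:\ C_0\ge c\}=\half\ln(1+\rho).
\]
\end{theorem}
\begin{IEEEproof}See Section~\ref{s:dep}.\end{IEEEproof}

The converses in Theorems~\ref{t:curve} and~\ref{t:dep} follow from the next lemma, which replaces the optimization over $U$ by a condition on a weighted autocorrelation of the noise density.

\begin{lemma}[General upper bound]\label{l:upper}
Let $Z$ have a density with finite differential entropy. Let the noise have a bounded conditional density $f(v|x)$ with a bounded conditional second moment. Suppose that measurable functions $\omega>0$ and $\Gamma\ge0$ satisfy, for all $x,x',d\in\R^n$,
\begin{equation}\label{e:kernel}
\int\omega(x,v)f(v|x)f(v+d|x')\,dv\le\Gamma(x',x-d),\qquad\int\Gamma(x',y)\,dy\le\gamma .
\end{equation}
Then every $(U,X)$ allowed in \eqref{e:GP} with $E|\ln\omega(X,N)|<\infty$ satisfies
\begin{equation}\label{e:upper}
I(U;Y)-I(U;Z)\le h(Y)-h(Z)-E\ln\omega(X,N)+\ln\gamma .
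\end{equation}
\end{lemma}
\begin{IEEEproof}See Section~\ref{s:upper}.\end{IEEEproof}

If $Z$ is white Gaussian with power $Q$, then the maximum entropy bound gives
\begin{equation}\label{e:strong}
h(Y)-h(Z)\le n\ln\Big(1+\frac{\sqrt P+\sqrt{E|N|^2/n}}{\sqrt Q}\Big),
\end{equation}
so this term of \eqref{e:upper} vanishes for strong interference.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Lemma~\ref{l:upper}}\label{s:upper}
Since $I(U;Z)<\infty$, the interference has a conditional density $p(z|u)$ and $h(Z|U)$ is finite. The output has a bounded conditional density $q(y|u)$ and a finite second moment. Hence
\[
I(U;Y)-I(U;Z)=h(Y)-h(Z)+E\ln\frac{q(Y|U)}{p(Z|U)},
\]
and all terms are finite. By Jensen's inequality, it suffices to prove that $E[\omega(X,N)\,q(Y|U)/p(Z|U)]\le\gamma$.

Condition on $U=u$, and let $(X',Z')$ be an independent copy of $(X,Z)$ under this conditioning. Then $q(y|u)=E f(y-X'-Z'|X')$. Applying \eqref{e:kernel} with $d=x+z-X'-Z'$ gives
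\[
\int\omega(x,v)\,q(x+z+v|u)\,f(v|x)\,dv\le E\,\Gamma(X',X'+Z'-z).
\]
The right side does not depend on $x$. We divide by $p(z|u)$ and average over $(X,Z)=(x,z)$. The density $p(z|u)$ cancels, and the result is at most $E\int\Gamma(X',X'+Z'-z)\,dz\le\gamma$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{t:given}}\label{s:given}
Since $C\ge C_1$, only ``$\ge$'' needs proof in \eqref{e:minimax}. Fix a noise $W$ with finite differential entropy and $E[W^2]\le\sigma^2$. For $p>0$ define
\[
a(p)=\sup_{E[X^2]\le p}h(X+W),\qquad b(p)=\sup_{E(T-Z)^2\le p}\big[h(T+W)-I(T;Z)\big].
\]
For the noise $W$ we have $C_0-C_1=a(P)-b(P)$. Both functions are finite. They are concave, because entropy is concave and $I(T;Z)$ is convex in the conditional distribution of $T$. Hence they are continuous. We construct noises $N_K$ whose loss is at least $a(P)-b(P)-o(1)$ as $K\to\infty$.

\emph{Step 1: The noise.} Draw iid samples of $W$. Almost surely, their pairwise differences are distinct and nonzero, their empirical distribution converges to that of $W$ in the Wasserstein distance of order one, and their mean square converges to $E[W^2]$. Fix such a realization. Multiply the first $K$ samples by a factor that tends to $1$, so as to obtain points $v_1,\dots,v_K$ with mean square below $\sigma^2$.

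Let $N_K$ be uniform on the union $\mathcal A$ of the intervals of length $\delta$ centered at these points. Choose $\delta=\delta_K\le1/K$ so small that the intervals are disjoint, that $E[N_K^2]\le\sigma^2$, and that the differences $v_j-v_i$, $i\ne j$, are more than $2\delta$ apart. We can couple $N_K$ and $W$ so that $\epsilon_K=E|N_K-W|\to0$.

A shift by $d$ can move a point of the $i$th interval into the $j$th only if $|v_j-v_i-d|\le\delta$. For $|d|>\delta$, at most one pair $(i,j)$ satisfies this condition. Therefore
\begin{equation}\label{e:overlap}
\Pr(N_K+d\in\mathcal A)\le1/K\qquad\text{for }|d|>\delta .
\end{equation}

\emph{Step 2: A lower bound on $I(T;Y|U)$.} Suppose that the output of a channel lies in a set $\mathcal A_t$ whenever its input is $t$, and let $Y'$ be an independent copy of the output. The data processing inequality for divergence, applied to the indicator of $\mathcal A_t$, gives
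\begin{equation}\label{e:support}
I(T;Y)\ge-E\ln\Pr(Y'\in\mathcal A_T\,|\,T).
\end{equation}
Take any $(U,X)$ allowed in \eqref{e:GP}, and $Y=T+N_K$. Let $T'$ be a copy of $T$ that is conditionally independent of $T$ given $U$, and put $m=\Pr(|T'-T|\le\delta\,|\,U,T)$. Applying \eqref{e:support} conditionally on $U$, with $\mathcal A_t=t+\mathcal A$, and using \eqref{e:overlap}, we get
\begin{equation}\label{e:amp}
I(T;Y|U)\ge-E\ln(m+1/K).
\end{equation}

Fix $\eta>0$ with $2\eta^2<P$. Let $\Lambda$ be independent of all other variables, with the Laplace density $\ell(y)=e^{-|y|/\eta}/(2\eta)$ and variance $2\eta^2$. Put $\tilde T=T+\Lambda$, let $r(y|u)$ be its conditional density, and let $\imath=\ln[\ell(\Lambda)/r(\tilde T|U)]$. Then $E[\imath]=I(T;\tilde T|U)$. Since $\ln\ell$ is $1/\eta$-Lipschitz, $r(\tilde T|U)\ge m\,e^{-\delta/\eta}\ell(\Lambda)$. Thus $m+1/K\le e^{\delta/\eta-\imath}(1+e^{\imath}/K)$. Together with \eqref{e:amp} and $\ln(1+x)\le\sqrt x$, this gives
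\[
I(T;Y|U)\ge I(T;\tilde T|U)-\delta/\eta-K^{-1/2}E\,e^{\imath/2}.
\]
The Cauchy--Schwarz inequality with the weight $1+y^2$ yields
\[
E\,e^{\imath/2}\le(2\eta)^{-1/2}E\int\sqrt{r(y|U)}\,dy\le\Big(\frac{\pi(1+E[\tilde T^2])}{2\eta}\Big)^{1/2},
\]
and $E[\tilde T^2]\le2P+2E[Z^2]+2\eta^2$. Hence, uniformly in $(U,X)$,
\begin{equation}\label{e:capable}
I(T;Y|U)\ge I(T;\tilde T|U)-o(1).
\end{equation}

\emph{Step 3: The two capacities.} Let $V$ have a finite second moment and be independent of $(\Lambda,W,N_K)$. The densities of $V+\Lambda+W$ and $V+\Lambda+N_K$ have $1/\eta$-Lipschitz logarithms. Bounding each entropy by the cross-entropy with the other density, as in \cite{PW}, gives
\begin{equation}\label{e:W1}
|h(V+\Lambda+N_K)-h(V+\Lambda+W)|\le\epsilon_K/\eta .
\end{equation}
We also have $I(\tilde T;Z)\le I(U;Z)+I(\tilde T;Z|U)\le I(U;Z)+I(T;\tilde T|U)$. Using the Markov chain $U-T-Y$, then \eqref{e:capable}, and then \eqref{e:W1},
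\begin{align*}
I(U;Y)-I(U;Z)&=h(T+N_K)-h(N_K)-I(T;Y|U)-I(U;Z)\\
&\le h(\tilde T+N_K)-h(N_K)-I(\tilde T;Z)+o(1)\\
&\le b(P+2\eta^2)-h(N_K)+o(1).
\end{align*}
Without interference, use the input $V+\Lambda$ with $E[V^2]\le P-2\eta^2$. By \eqref{e:W1} and $h(V+\Lambda+W)\ge h(V+W)$,
\begin{equation}\label{e:C0K}
C_0\ge a(P-2\eta^2)-h(N_K)-o(1).
\end{equation}
We subtract, let $K\to\infty$, and then let $\eta\to0$. This gives $L(\sigma^2)\ge a(P)-b(P)$ and proves \eqref{e:minimax}.

\emph{Step 4: The lower bounds in \eqref{e:RD} and \eqref{e:gauss}.} Let $W$ be Gaussian with zero mean and variance $\sigma^2$, so that $a(P)=\half\ln[2\pi e(P+\sigma^2)]$. Let $Q$ be the variance of $Z$, and let $s$ be the variance of a feasible $T$. Since $s\le(\sqrt P+\sqrt Q)^2$,
\[
b(P)\le\half\ln\big[2\pi e\big((\sqrt P+\sqrt Q)^2+\sigma^2\big)\big]-R_Z(P).
\]
The function $L$ is nondecreasing, and letting $\sigma\to\infty$ gives the lower bound in \eqref{e:RD}.

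If $Z$ is Gaussian, then $I(T;Z)\ge-\half\ln(1-\kappa^2)$, where $\kappa$ is the correlation coefficient of $T$ and $Z$ (zero if $s=0$). The linear estimation errors $s(1-\kappa^2)$ and $Q(1-\kappa^2)$ are both at most $E(T-Z)^2\le P$. Hence
\[
h(T+W)-I(T;Z)\le\half\ln\big[2\pi e(s+\sigma^2)(1-\kappa^2)\big]\le\half\ln\big[2\pi eP(1+\sigma^2/Q)\big],
\]
which gives the lower bound in \eqref{e:gauss}.

\emph{Step 5: The upper bounds.} Let $N$ be any allowed noise, $X$ any input of power at most $P$, and $G$ a zero-mean Gaussian variable of variance $P$, with $X,Z,G,N$ independent. Pre-subtraction with the input $G$ gives $C_1+h(N)\ge h(S+N)-h(S)+h(G)$, where $S=Z+G$. As in \cite{ZE}, we use $I(X;X+S+N)\le I(X;X+S)$, which gives
\begin{equation}\label{e:sub}
I(X;X+N)-C_1\le\big[h(X+S)-h(G)\big]-I(S;S+X+N).
\end{equation}
For any $\hat Z$ with $E(Z-\hat Z)^2\le P$ and with $(Z,\hat Z)$ independent of $(X,G)$,
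\[
h(X+S)\le I(\hat Z;Z)+h(X+Z-\hat Z+G)\le I(\hat Z;Z)+\half\ln(6\pi eP).
\]
Dropping the last term of \eqref{e:sub} now gives the upper bound in \eqref{e:RD}.

If $Z$ is Gaussian, the bracket in \eqref{e:sub} is at most $\half\ln[(Q+2P)/P]$. Since $S$ is then Gaussian, and Gaussian noise is the worst noise for a Gaussian input \cite{DC}, we have $I(S;S+X+N)\ge\half\ln[1+(Q+P)/(P+\sigma^2)]$. The difference of these two expressions is the right side of \eqref{e:gauss}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{t:loss}}\label{s:loss}
Equation \eqref{e:loss} follows from \eqref{e:pre}, \eqref{e:Ihara}, and \eqref{e:gauss} with $Q\to\infty$.

For \eqref{e:lossc}, use the standard modulo precoder \cite{ESZ}. Let $\Delta=\sqrt{12P}$, let $U$ be uniform on $[-\Delta/2,\Delta/2)$, and let $X$ be $U-Z$ reduced modulo $\Delta$ to this interval. Then $E[X^2]=P$ and
\[
\Cc\ge\ln\Delta-h(N\bmod\Delta)\ge\half\ln(12P)-h(N).
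\]
Together with \eqref{e:Ihara}, this proves ``$\le$'' in \eqref{e:lossc}.

For the converse, let $Z$ be uniform on an interval $\mathcal I$ of length $A$. Use the noise $N_K$ of Section~\ref{s:given}, with $W$ Gaussian of zero mean and variance $\sigma^2$. Comparing with the density proportional to $\exp(-\mathrm{dist}(y,\mathcal I)/\sqrt A)$ gives
\begin{equation}\label{e:hY}
h(Y)\le\ln(A+2\sqrt A)+(\sqrt P+\sigma)/\sqrt A .
\end{equation}

We bound $E[m]=\Pr(|T-T'|\le\delta)$ by the scalar quantization argument of \cite{GishPierce}. Round $T$ and $T'$ to the nearest points $\hat T,\hat T'$ of a grid with step $\sqrt\delta$ and an independent uniform offset $\Theta$. Let $p_k$ be the probability, given $(U,\Theta)$, that $\hat T$ is the $k$th grid point. Given $(U,\Theta)$, the variable $Z$ is still uniform on $\mathcal I$ and $\hat T$ is a function of $Z$. The set mapped to the $k$th point therefore has length $Ap_k$. Among sets of a given length, a centered interval has the smallest second moment, so
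\[
\frac{A^2}{12}\,E\sum_kp_k^3\le E(Z-\hat T)^2\le(\sqrt P+\sqrt\delta)^2 .
\]
Two numbers at distance at most $\delta$ are rounded to the same point with probability at least $1-\sqrt\delta$. Hence
\[
(1-\sqrt\delta)E[m]\le\Pr(\hat T=\hat T')=E\sum_kp_k^2\le\Big(E\sum_kp_k^3\Big)^{1/2}\le\frac{\sqrt{12}(\sqrt P+\sqrt\delta)}{A}.
\]
By \eqref{e:amp} and Jensen's inequality,
\[
I(U;Y)=h(Y)-h(N_K)-I(T;Y|U)\le h(Y)-h(N_K)+\ln(E[m]+1/K).
\]
Using \eqref{e:hY}, we obtain $\limsup_K[\Cc+h(N_K)]\le\half\ln(12P)+O(A^{-1/2})$. By \eqref{e:C0K}, $\liminf_K[C_0+h(N_K)]\ge\half\ln[2\pi e(P+\sigma^2)]$. Letting $A\to\infty$ completes the proof. \hfill$\blacksquare$

\subsection{Chirped Gaussian noise}\label{s:chirp}
To keep $C_0$ finite, we need a noise whose support has a fixed density and is nearly independent of its own translates. Let $\phi_s$ be the density of $\mathcal N(0,sI_n)$. For a real $K\ge1$, let $w$ be the function of period $1$ that equals $K$ on $[0,1/K)$ and $0$ on $[1/K,1)$. Define
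\begin{equation}\label{e:chirp}
f_\lambda(v)=\phi_1(v)\,w(\lambda|v|^2)/c_\lambda,
\end{equation}
where $c_\lambda$ is a normalizing constant. Given $\delta>0$, call a triple $(\lambda,\lambda',d)$ \emph{separated} if either $\lambda=\lambda'$ and $|d|>\delta$, or one of $\lambda,\lambda'$ is at least the square of the other.

\begin{lemma}\label{l:weyl}
Fix $n$, $K$, $\delta$ and $s>0$, and let $V\sim\mathcal N(\theta,sI_n)$. As $\min\{\lambda,\lambda'\}\to\infty$,
\[
E\,w(\lambda|V|^2)\to1,\qquad E\big[w(\lambda|V|^2)\,w(\lambda'|V+d|^2)\big]\to1,
\]
uniformly in $\theta\in\R^n$ and over separated triples.
\end{lemma}
\begin{IEEEproof}
Take any sequence of such parameters. It suffices to show that $(\lambda|V|^2,\lambda'|V+d|^2)$ modulo $1$ converges in distribution to the uniform distribution on the torus, since $w$ is bounded, has mean $1$, and is continuous almost everywhere.

Fix integers $(j,k)\ne(0,0)$. The phase $2\pi(j\lambda|V|^2+k\lambda'|V+d|^2)$ equals $\beta|V|^2$ plus a real affine function of $V$, where $\beta=2\pi(j\lambda+k\lambda')$. Evaluating the Gaussian integral shows that the corresponding Fourier coefficient has modulus at most $(1+4\beta^2s^2)^{-n/4}$, whatever the affine function is. This bound tends to zero unless $\lambda=\lambda'$ and $j=-k$. In that case the phase is affine, and the modulus is $\exp(-8\pi^2k^2\lambda^2|d|^2s)$, which tends to zero because $|d|>\delta$. Weyl's criterion completes the proof.
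\end{IEEEproof}

Below, $o(1)$ refers to $\min\{\lambda,\lambda'\}\to\infty$ with the other parameters fixed. By Lemma~\ref{l:weyl}, $c_\lambda\to1$. If $N$ has the density $f_\lambda$ and $V\sim\mathcal N(\theta,I_n)$, then
\[
E\,e^{\langle\theta,N\rangle}=e^{|\theta|^2/2}E\,w(\lambda|V|^2)/c_\lambda\to e^{|\theta|^2/2}.
\]
Thus $N$, which is rotation invariant, converges to $\mathcal N(0,I_n)$ in distribution and in all moments.

For $\nu>0$, completing the square gives
\[
\phi_\nu(x+v)\phi_1(v+d)=\phi_{\nu+1}(x-d)\,\phi_{\nu/(\nu+1)}\Big(v+\frac{x+\nu d}{\nu+1}\Big).
\]
Combining this identity with Lemma~\ref{l:weyl} and with $w\le K$, we obtain, uniformly in $y$, $x$ and $d$,
\begin{align}
(\phi_\nu*f_\lambda)(y)&=(1+o(1))\,\phi_{\nu+1}(y),\label{e:conv}\\
\int\frac{\phi_\nu(x+v)}{\phi_1(v)}f_\lambda(v)f_{\lambda'}(v+d)\,dv&\le(1+o(1))\,\phi_{\nu+1}(x-d)\cdot\begin{cases}1,&(\lambda,\lambda',d)\text{ separated},\\K,&\text{otherwise.}\end{cases}\label{e:corr}
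\end{align}

\subsection{Proof of Theorem~\ref{t:curve}}\label{s:curve}
\emph{Lower bound.} If $C_0\ge\half\ln(1+\rho)+D$, then $D_N\ge D$ by \eqref{e:Ihara}. At any power $p\sigma^2$, the rates $\half\ln(1+p)$ and $D+\half\ln p$ are therefore achievable, by \eqref{e:BYS} and \eqref{e:pre}. The middle line of \eqref{e:F} is the segment joining the first curve at $p=(\tau-1)^+$ to the second curve at $p=\tau$. It is achieved by time sharing.

\emph{Normalization.} For the upper bounds, it suffices to find, for all $\rho$, $D$ and $\epsilon>0$, a channel with $P=\rho$ such that
\[
E|N|^2\le n(1+\epsilon),\qquad C_0\ge\half\ln(1+\rho)+D-\epsilon,
\]
and such that $C$ exceeds the claimed bound by at most $\epsilon$. Indeed, we can apply this to $((1+\epsilon)\rho,D+\epsilon)$ and rescale all signals, which gives a channel allowed in the definition of $\Phi_n(\rho,D)$. The claimed bounds are continuous, so we may then let $\epsilon\to0$.

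We take the noise \eqref{e:chirp} with $K=e^{nD}$, and white Gaussian interference of power $Q$. We will choose $\delta$ small, then $\lambda$ large, and then $Q$ large. With a Gaussian input, \eqref{e:conv} and the convergence of moments give
\[
nC_0\ge E\ln\frac{f_\lambda(N)}{(\phi_\rho*f_\lambda)(X+N)}=\ln K+E\ln\frac{\phi_1(N)}{\phi_{1+\rho}(X+N)}+o(1)=nD+\frac n2\ln(1+\rho)+o(1).
\]
It remains to bound $C$.

\emph{Proof of \eqref{e:curve}.} Let $\mu$ equal $1+\rho$, $\tau$ or $\rho$ in the three cases of \eqref{e:F}, respectively, and put
\[
\nu=\max\{\mu,1\},\qquad\psi_1=\half(\ln\nu-1+1/\nu),\qquad\psi_2=D+\half(\ln\mu-1).
\]
The difference $\psi_1-\psi_2$ equals $1/(2\mu)-D$ for $\mu\ge1$, and $\half(1-\ln\mu)-D$ for $\mu\le1$. It thus has the sign of $\tau-\mu$, and in each of the three cases
\begin{equation}\label{e:dual}
F(\rho,D)=\frac{\rho}{2\mu}+\max\{\psi_1,\psi_2\}.
\end{equation}
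Note also that $\nu\ge\max\{\rho,1\}\ge\sqrt\rho$. We apply Lemma~\ref{l:upper} with the weight defined by
\begin{equation}\label{e:omega}
-\ln\omega(x,v)=\frac{|x|^2}{2\mu}+\frac{\langle x,v\rangle^+}{\nu}+\frac{(n-|v|^2)^+}{2}+\delta|v| .
\end{equation}

First let $|d|>\delta$. A direct calculation gives
\[
-\ln\Big(e^{n\psi_1}\frac{\phi_\nu(x+v)}{\phi_1(v)}\Big)=\frac{|x|^2}{2\nu}+\frac{\langle x,v\rangle}{\nu}+\Big(1-\frac1\nu\Big)\frac{n-|v|^2}{2}\le-\ln\omega(x,v).
\]
By \eqref{e:corr}, the first integral in \eqref{e:kernel} is at most $(1+o(1))e^{n\psi_1}\phi_{\nu+1}(x-d)$.

Now let $|d|\le\delta$. Then $\phi_1(v+d)\le\phi_1(v)e^{\delta|v|}$. Since $|v|^2+(n-|v|^2)^+\ge n$,
\[
\omega(x,v)f_\lambda(v+d)\le c_\lambda^{-1}K(2\pi e)^{-n/2}e^{-|x|^2/(2\mu)}=c_\lambda^{-1}e^{n\psi_2}\phi_\mu(x)\le c_\lambda^{-1}e^{n\psi_2}\bar\phi_\mu(x-d),
\]
where $\bar\phi_\mu(y)=\max_{|t|\le\delta}\phi_\mu(y+t)$. Integrating against $f_\lambda(v)$ preserves this bound.

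The first condition in \eqref{e:kernel} therefore holds with
\[
\Gamma(x',y)=(1+o(1))\big[e^{n\psi_1}\phi_{\nu+1}(y)+e^{n\psi_2}\bar\phi_\mu(y)\big].
\]
By dominated convergence, $\zeta(\delta)=\ln\int\bar\phi_\mu\ge0$ tends to zero as $\delta\to0$. We can take
\[
\ln\gamma=n\max\{\psi_1,\psi_2\}+\ln2+\zeta(\delta)+o(1).
\]

Since $N$ is rotation invariant and independent of $X$,
\[
E\langle X,N\rangle^+=\half E|\langle X,N\rangle|\le\half\sqrt{\rho\,E|N|^2}=\half\sqrt{n\rho}+o(1).
\]
Also, $E(n-|N|^2)^+\to\half E|n-\chi_n^2|\le\half\sqrt{2n}$, where $\chi_n^2$ is chi-squared with $n$ degrees of freedom. Hence, uniformly over inputs,
\[
-E\ln\omega(X,N)\le\frac{n\rho}{2\mu}+\Big(\frac12+\frac{\sqrt2}{4}+\delta\Big)\sqrt n+o(1).
\]
We substitute these bounds, \eqref{e:strong} and \eqref{e:dual} in \eqref{e:upper}. For a small $\delta$, a large $\lambda$ and a large $Q$, the result is
\[
C\le F(\rho,D)+\frac{0.86}{\sqrt n}+\frac{\ln2}{n}\le F(\rho,D)+\frac2{\sqrt n}.
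\]

\emph{Proof of \eqref{e:scalar}.} Let $n=1$, and now take $\nu=1+\rho$, $\mu=(\rho/K)^{2/3}$ and
\[
\omega(x,v)=e^{-x^2/(2\mu)}\phi_\nu(x+v)/\phi_1(v).
\]
By \eqref{e:corr}, the first condition in \eqref{e:kernel} holds with
\[
\Gamma(x',y)=(1+o(1))\,\phi_{\nu+1}(y)\big[1+K\sqrt{2\pi\mu}\,\bar\phi_\mu(y)\big].
\]
Since $\phi_{\nu+1}\le(2\pi)^{-1/2}$, we can take $\ln\gamma=K\sqrt\mu\,e^{\zeta(\delta)}+o(1)$. Furthermore,
\begin{equation}\label{e:costa}
-E\ln\frac{\phi_\nu(X+N)}{\phi_1(N)}=\half\ln\nu+\frac{E[X^2]+E[N^2]}{2\nu}-\frac{E[N^2]}2\le\half\ln(1+\rho)+o(1).
\end{equation}
In the limit, Lemma~\ref{l:upper} bounds $C$ by $\half\ln(1+\rho)+\rho/(2\mu)+K\sqrt\mu$. The last two terms sum to $\frac32(\rho K^2)^{1/3}$, and $K=e^D$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{t:dep}}\label{s:dep}
The bound $C\ge\half\ln(1+\rho)$ is \cite[Corollary 1]{BYS}. The derivation of \eqref{e:BYS} applies unchanged, because $E[XN]=0$.

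For the converse we normalize as in Section~\ref{s:curve}, so that $P=\rho$ and the noise variances need only tend to $1$. Let $\nu=1+\rho$, fix an integer $K\ge2$ with $\ln(K/2)>c$, and fix $K$ distinct points in $[-\sqrt\rho,\sqrt\rho]$. Partition $\R$ into intervals $\mathcal I_1,\dots,\mathcal I_J$ of equal probability under $\phi_{\nu+1}$. Choose $\delta$ so small that the $K$ points are more than $\delta$ apart, and that the closed $\delta$-neighborhood $\mathcal I_j^\delta$ of each interval has probability at most $2/J$. Define
\[
f(v|x)=f_{\lambda_j}(v)\quad\text{for }x\in\mathcal I_j,\qquad\lambda_j=\lambda^{2^j}.
\]
These densities are bounded and even, and their variances tend to $1$ as $\lambda\to\infty$.

Without interference, let the input be uniform on the $K$ points. Take two distinct points $x\in\mathcal I_j$ and $x'\in\mathcal I_k$. The probability that the output for $x'$ falls in the set $\{y:f(y-x|x)>0\}$ is
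\[
\frac{1}{Kc_{\lambda_k}}E\big[w(\lambda_kV^2)\,w(\lambda_j(V+x'-x)^2)\big],\qquad V\sim\mathcal N(0,1).
\]
The triple $(\lambda_k,\lambda_j,x'-x)$ is separated, so this probability tends to $1/K$ by Lemma~\ref{l:weyl}. Then \eqref{e:support} gives $C_0\ge\ln(K/2)-o(1)$, which exceeds $c$ for large $\lambda$.

With Gaussian interference of power $Q$, we apply Lemma~\ref{l:upper} with $\omega(x,v)=\phi_\nu(x+v)/\phi_1(v)$. Let $x\in\mathcal I_j$ and $x'\in\mathcal I_k$ be arbitrary. The triple $(\lambda_j,\lambda_k,d)$ is separated unless $j=k$ and $|d|\le\delta$, and in that case $x-d\in\mathcal I_k^\delta$. By \eqref{e:corr}, condition \eqref{e:kernel} holds with
\[
\Gamma(x',y)=(1+o(1))\,\phi_{\nu+1}(y)\big[1+K\,\mathbf 1\{y\in\mathcal I_k^\delta\}\big],\qquad\gamma=(1+o(1))(1+2K/J).
\]
Equation \eqref{e:costa} remains valid, since $E[XN]=0$ and $E[N^2]\to1$ uniformly over inputs. Letting $\lambda\to\infty$ and then $Q\to\infty$, the bound on $C$ tends to $\half\ln(1+\rho)+\ln(1+2K/J)$. Finally, we let $J\to\infty$. \hfill$\blacksquare$

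\section{Conclusions}\label{sec:conc}
In scalar channels with independent noise of a given power, the worst-case cost of known interference is exactly $\half\log(1+1/\mathrm{SNR})$, and pre-subtraction already attains this guarantee. If the interference-free capacity is also given, the best guarantee that holds in all dimensions is obtained by time sharing between Costa's precoder and pre-subtraction. Once the noise may depend on the input, with zero conditional mean, the second-order bound of \cite{BYS} is the best guarantee at every value of the interference-free capacity.

Two quantities are only bounded here: the function $\Phi_n$ in a fixed dimension, and the worst-case loss for Gaussian interference of a fixed power. The extremal noises have a very fine structure, so smaller losses should be expected under smoothness assumptions on the noise. Lemma~\ref{l:upper} is not tied to our constructions, and can be used to bound the DPC capacity for such noises as well.

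\begin{thebibliography}{15}
\bibitem{WSS} H. Weingarten, Y. Steinberg, and S. Shamai, ``The capacity region of the Gaussian multiple-input multiple-output broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 9, 2006.
\bibitem{Costa} M. H. M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol. 29, no. 3, 1983.
\bibitem{BYS} I. Bergel, D. Yellin, and S. Shamai, ``A lower bound on the data rate of dirty paper coding in general noise and interference,'' \emph{IEEE Wireless Commun. Lett.}, 2014, DOI: 10.1109/LWC.2014.2323355; arXiv:1507.03804.
\bibitem{GP} S. I. Gel'fand and M. S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol. 9, no. 1, 1980.
\bibitem{Shannon} C. E. Shannon, ``Channels with side information at the transmitter,'' \emph{IBM J. Res. Develop.}, vol. 2, no. 4, 1958.
\bibitem{ESZ} U. Erez, S. Shamai, and R. Zamir, ``Capacity and lattice strategies for canceling known interference,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 11, 2005.
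\bibitem{CL} A. S. Cohen and A. Lapidoth, ``The Gaussian watermarking game,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, no. 6, 2002.
\bibitem{CLgen} A. S. Cohen and A. Lapidoth, ``Generalized writing on dirty paper,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2002.
\bibitem{Ihara} S. Ihara, ``On the capacity of channels with additive non-Gaussian noise,'' \emph{Inf. Control}, vol. 37, no. 1, 1978.
\bibitem{Zamir} R. Zamir, ``The half a bit loss of robust source/channel codebooks,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2002.
\bibitem{CZ} A. S. Cohen and R. Zamir, ``Entropy amplification property and the loss for writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 4, 2008.
\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 7, 2016.
\bibitem{ZE} R. Zamir and U. Erez, ``A Gaussian input is not too bad,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, no. 6, 2004.
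\bibitem{DC} S. N. Diggavi and T. M. Cover, ``The worst additive noise under a covariance constraint,'' \emph{IEEE Trans. Inf. Theory}, vol. 47, no. 7, 2001.
\bibitem{GishPierce} H. Gish and J. N. Pierce, ``Asymptotically efficient quantizing,'' \emph{IEEE Trans. Inf. Theory}, vol. 14, no. 5, 1968.
\end{thebibliography}

\end{document}
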